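# The Price of Calibration in Derivative-free Bayesian Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-free inversion methods are judged by whether their ensembles are calibrated and sharp. Their theory instead concerns convergence to the posterior, which is intractable in general. We study calibration itself, meaning exchangeability of the ensemble with the truth, and determine its worst-case cost.

Given a diffusion prior in dimension $n$ and any solver with error $r$, $Q$ runs of the solver yield a calibrated ensemble of variance about $r^2/(1-Q^{-2/n})$. No mixing or smoothness assumption is needed. We prove that this formula is asymptotically optimal, constant included, among all algorithms that use $Q$ forward evaluations.

Calibration can also fail completely while estimation is trivial. For a Gaussian prior and smooth forward models, and for an inpainting problem if one-way functions exist, the data reveal almost the whole state, yet no efficient calibrated ensemble is appreciably sharper than the prior. Finally, we show that a single form of rejection sampler is near-optimal for every finite prior and every frozen random simulator.

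## 1 Introduction

In data assimilation and many other inverse problems, the forward model is a simulator that can be run but not differentiated, and the answer is reported as an ensemble of plausible states. We study problems of the form

$$y=\mathcal G(x^*)+\sigma_y\xi,\qquad x^*\sim p,\quad \xi\sim\mathcal N(0,I), \tag{1}$$

where the prior $p$ on $\mathbb R^n$ is given by a diffusion model and $\mathcal G$ is a black box.

Blade (Zheng et al., 2025) combines such a prior with an ensemble Kalman likelihood step. On a fluid problem its ensembles pass standard calibration checks, while competitors of similar accuracy are overconfident. Its theory bounds a time-averaged Fisher divergence, as do related analyses (Wu et al., 2024; Sahin et al., 2026), and does not address calibration. Metropolis-corrected methods (Takao et al., 2026) have the correct limit but must mix to reach it. No method can converge quickly on all problems, since posterior sampling with diffusion priors is intractable under standard assumptions (Gupta et al., 2024; Bruna and Han, 2024).

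Calibration asks for much less than posterior sampling. Prior draws are calibrated, and so are posterior draws given any part of the data. The usual goal in forecasting is to be as sharp as possible subject to calibration (Gneiting et al., 2007). The known hardness results therefore leave a basic question open. *Once an accurate point estimate is available, how sharp can a provably calibrated ensemble be on a given budget?*

We answer it with four results.

- **Calibration without mixing.** Any solver can be calibrated, for any prior and forward model. With $Q$ runs, the squared error grows by a factor of about $(1-Q^{-2/n})^{-1}$, and by less for priors of low entropy (Theorem 3.2).
- **The exact price.** No algorithm does better in the worst case, even with derivatives. The factor is $n/(2\log Q)$ for subexponential budgets, and a constant factor $\Gamma$ costs $(1-1/\Gamma)^{-n/2+o(n)}$ evaluations (Theorem 3.4 and Corollary 3.5).
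- **Collapse to the prior.** On some problems where estimation is trivial, every efficient calibrated ensemble is nearly as wide as the prior (Theorem 3.8).
- **Universality.** For frozen random simulators, every calibrated algorithm can be replaced by one that degrades the data once and then runs rejection sampling (Theorem 3.9).

## 2 Background

**Diffusion Models.** Let $D_\tau(\cdot\mid u)$ be the law of $x\sim p$ given $x+\tau\xi=u$. The reverse diffusion started from $u$ at noise level $\tau$ samples this law, and this is the prior step of split Gibbs methods (Coeurdoux et al., 2023; Wu et al., 2024). For an implementation $\widehat D_\tau$, put

$$\epsilon_{\rm den}=\mathbb E_{u\sim p*\mathcal N(0,\tau^2I)}\,{\rm TV}\big(\widehat D_\tau(\cdot\mid u),D_\tau(\cdot\mid u)\big).$$

This error is measured on the distribution used in training.

**Calibration.** A *$Q$-query sampler* knows $p$ and $\sigma_y$ and receives $y$. It evaluates $\mathcal G$ at no more than $Q$ adaptively chosen points and returns members $x^1,\dots,x^J$. Write $x^0=x^*$. An ensemble is reliable when the truth behaves like one more member (see Bröcker and Kantz, 2011; Talts et al., 2018).

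**Definition 2.1.** A sampler is *$(\delta,v)$-calibrated* if the law of $(x^0,\dots,x^J)$ is within total variation $\delta$ of an exchangeable law $\nu$ with $\frac12\mathbb E_\nu\|x^0-x^1\|^2\le v$.

Under $\nu$, the expected ensemble variance is at most $v$ and the ensemble mean has squared error at most $(1+1/J)v$. Posterior sampling attains $\delta=0$ with $v$ equal to the minimum mean squared error. Prior sampling attains $\delta=0$ with $v=\operatorname{tr}\operatorname{Cov}(p)$. Discarding members preserves the property.

**Rank Histograms.** Score each of the $J+1$ states by one rule that is symmetric in the other $J$, and record the rank of the truth, breaking ties at random (Gneiting et al., 2008). Exchangeability makes this rank uniform. For members listed in random order, uniformity for every rule is also sufficient. Indeed, score each state by its probability of being the truth given the unordered tuple. The truth then ranks first too often unless all these probabilities are equal.

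Translation-invariant diagnostics are much weaker. They include pointwise rank histograms and the spread-skill ratio of the state. Given any estimate $\hat x$, form members by adding the residuals (truth minus estimate) of $J$ independent simulated problems, a form of ensemble dressing (Roulston and Smith, 2003). Then $x^0-\hat x,\dots,x^J-\hat x$ are i.i.d., so all such diagnostics are passed.

**Noisy ABC.** Fearnhead and Prangle (2012) observed that approximate Bayesian computation (ABC) is calibrated if the observed summary is first perturbed by its own kernel. They also proposed using a point estimate as the summary. Our algorithm builds on both ideas.

## 3 Method

Sec. 3.1 describes a general family of calibrated samplers. Sec. 3.2 selects one that needs only a diffusion model and a solver, and Sec. 3.3 states it in full. Sec. 3.4 gives its guarantee and the lower bounds.

### 3.1 Data step via degradation

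Let $W(dy\mid x)$ be the law of the observation given the state. We pass $y$ through a kernel $K$ to obtain $u$, and sample the state given $u$ by rejection.

**Definition 3.1.** A *scheme of cost $M$* consists of a kernel $K(du\mid y)$, a probability measure $\lambda(dx,du)$ and a measure $\mu(dx,dy,du)$ such that

$$\mu\le p(dx)\,W(dy\mid x)\,K(du\mid y),\qquad \mu\le M\,\lambda(dx,du)\,W(dy\mid x). \tag{2}$$

Its *defect* is one minus the mass of $\mu$. Its *width* is $\inf_\psi\int\|x-\psi(u)\|^2d\mu$.

The associated sampler draws $u\sim K(\cdot\mid y)$ once. Each trial draws $x'\sim\lambda(\cdot\mid u)$ and $y'\sim W(\cdot\mid x')$, and accepts $x'$ with probability $\frac{d\mu}{d(M\lambda W)}(x',y',u)$. The sampler stops after $J$ acceptances or $N$ trials.

### 3.2 Prior step via denoising diffusion

A *solver* is any procedure that maps $y$ to an estimate $\hat x$. It may be randomized and may call $\mathcal G$. Blade followed by averaging is one example. We treat $\hat x$ as the observation and choose

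$$K(\cdot\mid\hat x)=\mathcal N(\hat x,\rho^2I),\qquad \lambda(dx,du)=p(dx)\,\mathcal N(du;x,\tau^2I).$$

Then $\lambda(\cdot\mid u)=D_\tau(\cdot\mid u)$, and the unknown prior density cancels from the ratio

$$L(x,\hat x,u)=\frac{d(pWK)}{d(\lambda W)}=\frac{\mathcal N(u;\hat x,\rho^2I)}{\mathcal N(u;x,\tau^2I)}.$$

We take $\mu=\mathbf 1\{\|\hat x-x\|\le r\}\min(L,M)\,\lambda W$, which satisfies (2).

### 3.3 Complete algorithm

Given a radius $r$, a rate $R>0$ and a tolerance $\delta\in(0,1)$, set

$$\kappa=1-e^{-2R/n},\qquad \tau^2=\frac{r^2}{n\kappa},\qquad \rho^2=(1-\kappa)\tau^2,\qquad \log M=R+2\sqrt{R\log(1/\delta)}.$$

**Algorithm 1** (calibrating a solver).

1. Run the solver on $y$ to get $\hat x$, and draw $u\sim\mathcal N(\hat x,\rho^2I)$.
2. Repeat until $J$ states are accepted, at most $N=\lceil JM/\delta\rceil$ times:
   - Draw $x'\sim\widehat D_\tau(\cdot\mid u)$.
   - Simulate $y'$ from $x'$ by (1), and run the solver on $y'$ to get $\hat x'$.
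   - If $\|\hat x'-x'\|\le r$, accept $x'$ with probability $\min\{1,L(x',\hat x',u)/M\}$.
3. Return the accepted states, filling any empty places with $\hat x$.

### 3.4 Theoretical analysis

All proofs are in Appendix A.

**Theorem 3.2 (Calibration without mixing).** *Let $p$, $\mathcal G$ and $\sigma_y\ge0$ be arbitrary, and suppose $\mathbb P(\|\hat x-x^*\|>r)\le\delta$. Algorithm 1 makes at most $\lceil J\exp((\sqrt R+\sqrt{\log(1/\delta)})^2)\rceil$ trials and is $(3\delta+JM\epsilon_{\rm den},\,v)$-calibrated with*

$$v=\frac{r^2}{1-e^{-2R/n}}.$$

*Suppose further that some map $\phi$ with countable range satisfies $\mathbb E\|\phi(x^*)-x^*\|^2\le r^2$, and that $\phi(x^*)$ has entropy $H$. Then one may also take $v=66\,r^2\,(1+(H+1)/R)$.*

**Remark 3.3.** The hypothesis on the solver can be checked by simulation. The prior may be multimodal or singular, and $\mathcal G$ may be discontinuous. The algorithm does not use $\phi$, so it adapts to the intrinsic complexity of the prior.

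We turn to lower bounds. They are stated for $\sigma_y=0$. The bounds on $v$ extend to $\sigma_y>0$, because a sampler can add the noise itself. The query bounds allow unlimited computation, and they hold even if a query returns all derivatives of $\mathcal G$.

Let $\mathcal C_r$ be the class of smooth maps $\mathcal G:\mathbb R^n\to\mathbb R^n$ with $\sup_x\|\mathcal G(x)-x\|\le r$, under the prior $\mathcal N(0,I_n)$. On this class the solver $\hat x=y$ has error at most $r$ and uses no queries.

**Theorem 3.4 (Matching lower bound).** *For every $\varepsilon\in(0,1)$ there is $N_0$ with the following property. Let $n,J,Q\ge N_0$ and $0<r\le1/N_0$. If a $Q$-query sampler is $(\delta,v)$-calibrated for every $\mathcal G\in\mathcal C_r$, then*

$$v\ge(1-\delta-\varepsilon)\,\frac{r^2}{1-Q^{-2/n}}.$$

**Corollary 3.5 (The price of calibration).** *Let $v^*$ be the infimum of the values $v$ for which some $Q$-query sampler is $(\delta,v)$-calibrated on all of $\mathcal C_r$. If $n,J\to\infty$, $r,\delta\to0$ and $\log(J/\delta)=o(\log Q)$, then*

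$$v^*=(1+o(1))\,\frac{r^2}{1-Q^{-2/n}}.$$

**Remark 3.6.** The formula has a geometric explanation. The sampler sees $x^*+e$ but not the perturbation $e=\mathcal G(x^*)-x^*$. Seen from the truth, the ensemble is therefore displaced by $r$ in the direction of $e$. Exchangeability requires the same of each member and its own perturbation. Among $Q$ random directions, the best squared cosine with a target direction is about $1-Q^{-2/n}$. A projection of length $r$ then requires squared distance $r^2/(1-Q^{-2/n})$.

The obstruction shows up in a standard diagnostic once that diagnostic is also applied to the predicted data. For $F\in\{{\rm id},\mathcal G\}$, let $\bar F=\frac1J\sum_{j\ge1}F(x^j)$ and define the spread-skill ratio by

$${\rm SSR}_F^2=\frac{\mathbb E\,\frac1J\sum_{j\ge1}\|F(x^j)-\bar F\|^2}{\mathbb E\|\bar F-F(x^*)\|^2}.$$

**Proposition 3.7 (Spread-skill ratios).** *Fix $\Gamma\ge1$. Let $n,J\to\infty$ and $r\to0$, with $J\le Q$ and $\log Q=o(n)$. Consider $Q$-query samplers whose members are always at least $\eta_0$ apart, where $\eta_0>0$ may depend on $n$. Suppose $\frac1J\sum_{j\ge1}\mathbb E\|x^j-x^*\|^2\le\Gamma r^2$ on all of $\mathcal C_r$. Then, for large $n$, some $\mathcal G\in\mathcal C_r$ has*

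$$\max\{|{\rm SSR}_{\rm id}^2-1|,\ |{\rm SSR}_{\mathcal G}^2-1|\}\ge\frac1{11\,\Gamma}.$$

The hard models in $\mathcal C_r$ oscillate rapidly, and Theorem 3.4 uses many members. The next theorem needs neither feature. In it the observation lies in $\mathbb R^m$ with $m<n$, and *zero filling* is the solver $\hat x=(y,0)$.

**Theorem 3.8 (Collapse to the prior).** *The following hold for every $J\ge1$.*

*(a) For each $\varepsilon\in(0,1)$ there is $C$ such that, for $Q\ge2$, $n\ge C\log Q$ and $p=\mathcal N(0,I_n)$, some family of smooth forward models has these properties:*

- *each model is $C\log^2Q$-Lipschitz;*
- *zero filling has mean squared error at most $C\log Q$;*
- *any $Q$-query sampler that is $(\delta,v)$-calibrated on the whole family has $v\ge(1-2\delta-\varepsilon)n$.*

*(b) Suppose one-way functions exist, and let $\alpha\in(0,1)$. There is a sequence of Gaussian mixture priors with $n\to\infty$ and $\operatorname{tr}\operatorname{Cov}(p)=(1+o(1))n$, together with known coordinate projections $\mathcal G$, such that:*

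- *$D_\tau$ can be sampled in polynomial time at every noise level, with $\epsilon_{\rm den}\le\exp(-n^{\Omega(1)})$;*
- *zero filling has mean squared error at most $n^\alpha$;*
- *any polynomial-time $(\delta,v)$-calibrated sampler has $v\ge(1-2\delta-o(1))n$.*

The scale $\log Q$ in (a) is the right one. For fixed $J$ and $\delta$ and for $\log Q\le n$, a solver with $r^2=o(\log Q)$ yields $v=o(n)$ in $Q$ trials by Theorem 3.2.

Our last result applies to any finite prior and channel. Let $p$ have finite support, and let $W$ be a channel into a finite set. In the *frozen model of size $D$*, the state is $(a,c)$, where $a\sim p$ and $c$ is an independent uniform label in $\{1,\dots,D\}$. The label represents unresolved scales. The values $\mathcal G(a,c)\sim W(\cdot\mid a)$ are drawn independently and then fixed.

A sampler is *$(\delta,v)$-calibrated on average* if, with $\mathcal G$ random, the law of the pairs $(a^j,\mathcal G(a^j,c^j))_{j=0}^J$ is within $\delta$ of an exchangeable law with $\frac12\mathbb E\|a^0-a^1\|^2\le v$. Calibration for each $\mathcal G$, with $v$ measured on $a$, implies this.

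**Theorem 3.9 (Universality).** *In every frozen model:*

*(a) A scheme for $(p,W)$ of cost $M$, defect $\delta$ and width $v$ gives, for every $J$, an $N$-query sampler that is $(\delta+JM/N+(N+1)^2/D,\ v)$-calibrated on average.*

*(b) If some $Q$-query sampler is $(\delta,v)$-calibrated on average, even with $J=1$, then there is a scheme of cost $Q+1$, defect at most $2\delta+2(Q+1)/D$ and width at most $2v$.*

**Remark 3.10.** **Interpretation of the cost.** For a scheme with zero defect, (2) gives $\log M\ge D_{\rm KL}(pWK\,\|\,\lambda W)\ge I(y;u\mid x)$. The logarithm of the budget thus pays for the information that the ensemble retains about the simulator's output beyond what the resolved state explains. This quantity is the penalty in the conditional entropy bottleneck (Fischer, 2020). The link between rejection sampling and information is familiar from channel simulation (Harsha et al., 2010).

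**Comparison to prior work.** Fearnhead and Prangle (2012) prove that noisy ABC is calibrated and analyze it in fixed dimension at small bandwidth. Theorem 3.2 adds a proposal and a truncation under which the cost is bounded uniformly over priors and forward models. Takao et al. (2026) also use denoising proposals to cancel the prior, but within a Markov chain. We know of no earlier lower bound that applies to all calibrated samplers for (1).

Gupta et al. (2024) show that sampling the posterior is intractable. Theorem 3.8(b) rules out a much weaker goal, namely any appreciable calibrated improvement on the prior. Our proof that the prior is easy to denoise follows their split into small and large noise levels. The formal settings differ: they also allow small Euclidean perturbations of the samples, and they represent the prior by score networks.

Xun et al. (2025) sample locally log-concave posteriors from a coarse estimate, and suggest that localization may be the only hard step. Theorem 3.8 shows that, without local structure, an accurate estimate need not suffice even for calibration. Work on forecast testing (Fortnow and Vohra, 2009) and multicalibration (Collina et al., 2026) concerns sequential forecasts and training samples rather than queries to a forward model.

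## 4 Conclusion

Calibration can be guaranteed for arbitrary diffusion priors and black-box forward models, without convergence to the posterior. In the worst case it multiplies the squared error of a solver by $(1-Q^{-2/n})^{-1}$. Any guarantee that a method such as Blade is both calibrated and as accurate as a point estimator must therefore use structure beyond a Gaussian prior, a smooth forward model and a good estimate. The results also suggest a practical check: verify ensembles on the predicted data as well as on the state.

The lower bounds use constructed models, and they do not imply that Blade is miscalibrated on its benchmarks. Algorithm 1 runs the solver many times, and we have not tested it numerically. We do not know whether Theorem 3.8(a) holds with a bounded Lipschitz constant, or whether the factor 2 in Theorem 3.9 can be removed for large ensembles.

## Appendix A: Theory

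### A.1 Notation

Logarithms are natural. We write $\mu_U$ and $\lambda_U$ for marginals in $u$. The cosine of an angle with the zero vector is $0$, and $\operatorname{sgn}(0)=1$.

Let $\gamma$ be the cosine between a fixed nonzero vector and a uniform direction in $\mathbb R^n$, $n\ge2$. Then

$$\mathbb E\gamma^2=1/n,\qquad \mathbb P(1-\gamma^2\le z)\le z^{(n-1)/2}\quad(0\le z\le1). \tag{3}$$

For the inequality, note that $1-\gamma^2$ has law ${\rm Beta}(\frac{n-1}2,\frac12)$. Its density relative to ${\rm Beta}(\frac{n-1}2,1)$ is increasing, so it is stochastically larger.

### A.2 Proofs

**Lemma A.1.** *The sampler of a scheme with cost $M$, defect $\delta$ and width $v$ is $(\delta+JM/N,\,v)$-calibrated. The same holds when each state is paired with its observation. If $\lambda(\cdot\mid u)$ is sampled with total variation error $\epsilon(u)$, the first parameter increases by at most $JM\int\epsilon\,d\lambda_U$.*

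*Proof.* Toss a coin with success probability $\frac{d\mu}{d(pWK)}(x^*,y,u)$, and let $E$ be the event of success. Restricted to $E$, the triple $(x^*,y,u)$ has law $\mu$, and $\mathbb P(E^c)=\delta$.

Given $u$, the trials are i.i.d. and independent of $(x^*,y,E)$. Each succeeds with probability $A(u)=M^{-1}\frac{d\mu_U}{d\lambda_U}(u)$, which is positive $\mu_U$-almost everywhere. An accepted pair has law $\mu(\cdot\mid u)$.

Remove the cap on the number of trials. Restricted to $E$, the true pair and the $J$ accepted pairs then have law $\int\mu(\cdot\mid u)^{\otimes(J+1)}\mu_U(du)$. Replacing the tuple by a constant tuple on $E^c$ gives an exchangeable law $\nu$ with

$$\tfrac12\mathbb E_\nu\|x^0-x^1\|^2=\int\operatorname{tr}\operatorname{Cov}_\mu(x\mid u)\,\mu_U(du)\le v.$$

The number $T$ of trials satisfies $\mathbb E[T\mathbf 1_E]=\int(J/A)\,d\mu_U\le JM$. Hence $\mathbb P(E,\,T>N)\le JM/N$.

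Finally, couple exact and approximate proposals optimally in each trial. The probability that $E$ holds and one of the first $T$ proposals differs is at most $\int(J/A)\,\epsilon\,d\mu_U\le JM\int\epsilon\,d\lambda_U$. ∎

**Proof of Theorem 3.2.** By Lemma A.1, it suffices to show that the scheme of Sec. 3.2 has defect at most $2\delta$ and width at most $v$. Write $e=\hat x-x^*$ and $u=\hat x+\rho\xi$, with $\xi$ standard Gaussian and independent of $(x^*,\hat x)$.

*Defect.* Condition on $e$ with $\|e\|\le r$. Put $b=\rho e/\tau^2$, so that $\|b\|^2\le n\kappa(1-\kappa)$. Then

$$\log L=R-\frac{\|\xi\|^2}2+\frac{\|e+\rho\xi\|^2}{2\tau^2}\le R+Z,\qquad Z=\frac\kappa2(n-\|\xi\|^2)+\langle b,\xi\rangle.$$

For $s\ge0$, Gaussian integration gives

$$\log\mathbb Ee^{sZ}=\frac n2\big(s\kappa-\log(1+s\kappa)\big)+\frac{s^2\|b\|^2}{2(1+s\kappa)}\le\frac{s^2n\kappa}2\le s^2R.$$

Thus $\mathbb P(Z>2\sqrt{R\log(1/\delta)})\le\delta$. Adding $\mathbb P(\|e\|>r)$, the defect is at most $2\delta$.

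*Width.* Taking $\psi(u)=u$ bounds the width by $r^2+n\rho^2=r^2/\kappa$.

For the second bound, assume $H<\infty$ and let $\ell(c)=-\log\mathbb P(\phi(x^*)=c)$. Let $\hat c=\psi(u)$ minimize $\|u-c\|^2+16\rho^2\ell(c)$. A minimizer exists because $\ell$ has finite sublevel sets. Put $c_0=\phi(x^*)$, $\Delta=\|\hat c-c_0\|$ and $Z_c=\langle\xi,c-c_0\rangle/\|c-c_0\|$, with $Z_{c_0}=0$. Comparing $\hat c$ with $c_0$ gives

$$\Delta^2\le2\Delta\|\hat x-c_0\|+2\rho\Delta Z_{\hat c}+16\rho^2(\ell(c_0)-\ell(\hat c)).$$

Applying $2ab\le a^2/4+4b^2$ twice, we obtain

$$\Delta^2\le8\|\hat x-c_0\|^2+32\rho^2\Big(\ell(c_0)+\sup_c\big(Z_c^2/4-\ell(c)\big)\Big).$$

Given $(x^*,\hat x)$, the supremum has mean at most $\log\sum_ce^{-\ell(c)}\mathbb Ee^{Z_c^2/4}\le\log\sqrt2$. Also $\mathbb E[\|\hat x-c_0\|^2\mathbf 1\{\|e\|\le r\}]\le4r^2$ and $\rho^2\le r^2/(2R)$. Since $\|x^*-\hat c\|^2\le2\|x^*-c_0\|^2+2\Delta^2$, the width is at most $66r^2+32r^2(H+1)/R$. ∎

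**The hard models in $\mathcal C_r$.** Fix $t\in[r,1)$. Tile $\mathbb R^n$ by cubes of diameter $\eta$. Draw a *table* that assigns to each cube an independent vector, uniform on the sphere of radius $r$. Let $a(x)$ and $e(x)$ be the center and the vector of the cube containing $x$.

Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that vanishes near all faces and equals one on a set of prior mass at least $1-t$. Put

$$\mathcal G(x)=x+\chi(x)e(x).$$

This map lies in $\mathcal C_r$. We let a query at $x$ reveal $e(x)$, which determines all derivatives of $\mathcal G$ at $x$.

Extend the sampler so that it inspects exactly $T=Q+J$ distinct cubes, including those of its outputs. Let $b_1,\dots,b_T$ be their centers and $f_1,\dots,f_T$ their vectors, in order of inspection. Write $a^j=a(x^j)$ and $e^j=e(x^j)$.

In the *decoupled experiment*, we draw independently the table, an observation $y\sim\mathcal N(0,I)$, and a vector $e^0$ uniform on the sphere of radius $r$. We set $x^0=y-e^0$ and run the sampler on $y$. Here $e^0$ is independent of everything the sampler sees. Each $f_s$ is uniform given the earlier history, which includes $y$ and $b_1,\dots,b_s$.

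**Lemma A.2 (Decoupling).** *For $n\ge2$ and all small enough $\eta$, the laws of $(x^j,e^j)_{j=0}^J$ in the real and decoupled experiments are within total variation $3t$.*

*Proof.* In the decoupled experiment, $x^0$ is uniform on a sphere given the sampler's view. For small $\eta$, it lies in an inspected cube with probability at most $t$.

Now draw $x^0\sim\mathcal N(0,I)$ independently of $e^0$ instead, and set $y=x^0+e^0$. This changes the joint law by at most ${\rm TV}(\mathcal N(e^0,I),\mathcal N(0,I))\le r/2$.

Overwriting the table entry at $x^0$ by $e^0$ produces the table of the real experiment. The two runs agree unless $\chi(x^0)\ne1$ or the cube of $x^0$ is inspected. The total distance is at most $r/2+t+(t+r/2)\le3t$. ∎

For $S=\{s_1<\dots<s_q\}\subseteq\{1,\dots,T\}$, put $d_1=0$ and $d_l=\frac1{l-1}\sum_{i<l}b_{s_i}-b_{s_l}$ for $l\ge2$. Let $\gamma_l$ be the cosine between $f_{s_l}$ and $d_l$.

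**Lemma A.3 (Limits of selection).** *Let $L_0=\log(2T/t^2)/(1-t)$ and $\kappa'=1-e^{-2L_0/(n-1)}$. In the decoupled experiment, with probability at least $1-t$, every $S$ satisfies $\sum_l\gamma_l^2\le|S|\kappa'$.*

*Proof.* Fix $S$, and put $E_l=-\frac{n-1}2\log(1-\gamma_l^2)$. The vector $d_l$ is determined before $f_{s_l}$ is revealed. By (3), $E_l$ is conditionally dominated by a standard exponential variable. Hence $\mathbb E\exp((1-t)\sum_lE_l)\le t^{-q}$, and

$$\mathbb P\Big(\sum_lE_l>qL_0\Big)\le\Big(\frac t{2T}\Big)^q.$$

There are at most $T^q$ sets of size $q$, so these probabilities sum to at most $t$. The function $E\mapsto1-e^{-2E/(n-1)}$ is increasing and concave, and Jensen's inequality completes the proof. ∎

**Proof of Theorem 3.4.** Put $t=\varepsilon/10$. We may assume $\delta+\varepsilon<1$. By discarding members, we may take $J$ to be a constant depending only on $t$, with $(3+2\log J)/J\le t$. Let $\beta=\sqrt{J/(tn)}$. Take $N_0$ large enough that $r\le t$ and $\beta\le t/4$. Take $\eta\le tr/2$ small enough for Lemma A.2.

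Call an index $j\in\{0,\dots,J\}$ *aligned* if

$$\langle e^j,a^i-a^j\rangle\ge(1-t)r^2-\beta r\|a^i-a^j\|\quad\text{for all }i\ne j. \tag{4}$$

Let $A$ be the number of aligned indices. Steps 1 and 2 take place in the decoupled experiment.

*Step 1: the truth is aligned.* By (3) and Chebyshev's inequality, with probability at least $1-t$ we have $\langle e^0,a^i-y\rangle\ge-\beta r\|a^i-y\|$ for all $i\ge1$. Since $y=x^0+e^0$ and $\|x^0-a^0\|\le\eta$, this gives

$$\langle e^0,a^i-a^0\rangle\ge r^2-r\eta-\beta r\big(\|a^i-a^0\|+r+\eta\big),$$

which implies (4) for $j=0$.

*Step 2: aligned members are far apart.* Assume the event of Lemma A.3. By (4), aligned members occupy distinct cubes. Let $S$ index those cubes, and put $q=|S|\ge A-1$. Suppose $q\ge1$.

Let $V$ be the sum of squared distances from these $q$ centers to their mean. With $\omega_l=\sqrt{1-1/l}$, the updating formula for a sample variance gives $V=\sum_l\omega_l^2\|d_l\|^2$. Any two of the centers are within $\sqrt{2V}$ of each other. Averaging (4) over earlier centers gives, for $l\ge2$,

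$$(1-t)r\le\gamma_l\|d_l\|+\beta\sqrt{2V}.$$

Multiply by $\omega_l$ and sum. We have $\sum_l\omega_l\ge q-1-\log q\ge0$, so Cauchy–Schwarz yields

$$(1-t)\,r\,(q-1-\log q)\le\sqrt{qV}\,\big(\sqrt{\kappa'}+\beta\sqrt{2J}\big).$$

Therefore $V\ge B(q-2-2\log J)$, where

$$B=\frac{(1-t)^2r^2}{(\sqrt{\kappa'}+\beta\sqrt{2J})^2}.$$

Adding points cannot decrease the sum of squared distances to the mean. Writing $\bar a$ for the mean of $a^0,\dots,a^J$, we obtain

$$\sum_{j=0}^J\|a^j-\bar a\|^2\ge B\,(A-3-2\log J). \tag{5}$$

This also holds trivially when $q=0$.

*Step 3: exchangeability.* Let $\mathcal F$ be the event (5). By Steps 1 and 2 and Lemma A.2, in the real experiment $\mathcal F$ holds and index $0$ is aligned with probability at least $1-5t$. Fix a table for which this is true, and let $\nu$ be the law from Definition 2.1 for the resulting $\mathcal G$.

For a fixed table, $\mathcal F$ is invariant under permutations of $(x^0,\dots,x^J)$. Hence

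$$\mathbb E_\nu[A\mathbf 1_{\mathcal F}]=(J+1)\,\nu(\mathcal F,\ 0\text{ aligned})\ge(J+1)(1-\delta-5t).$$

The left side of (5) has $\nu$-mean $\frac J2\mathbb E_\nu\|a^0-a^1\|^2\le J(\sqrt v+\eta)^2$. Thus $(\sqrt v+\eta)^2\ge B(1-\delta-6t)$. Neither $v$ nor $B$ depends on $\eta$, so $v\ge B(1-\delta-6t)$.

*Step 4: the constant.* Let $\kappa_Q=1-Q^{-2/n}$. By concavity,

$$\frac{\kappa'}{\kappa_Q}\le\frac{nL_0}{(n-1)\log Q},$$

and the right side tends to $1/(1-t)$ as $\min(n,Q)\to\infty$. Also $n\kappa_Q\ge\min(\log Q,n/2)$, so $2J\beta^2/\kappa_Q\to0$. For large $N_0$ we therefore have $B\ge(1-t)^4r^2/\kappa_Q$, and $v\ge(1-\delta-10t)r^2/\kappa_Q$. ∎

**Proof of Corollary 3.5.** The lower bound is Theorem 3.4. For the upper bound, apply Theorem 3.2 with $\hat x=y$, the exact Gaussian denoiser, tolerance $\delta/3$ and

$$R=\big(\sqrt{\log(Q/J)}-\sqrt{\log(3/\delta)}\big)^2=(1-o(1))\log Q.$$

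There are at most $Q$ trials, each with one query. By concavity, $1-e^{-2R/n}\ge(R/\log Q)(1-Q^{-2/n})$. ∎

**Proof of Proposition 3.7.** Use the hard models with $t\to0$, and with $\eta<\eta_0$ and $\eta=o(r)$ small enough for Lemma A.2. Put $h^j=\mathcal G(x^j)-x^j$ and $z^j=x^j-y$. Bars denote averages over $j=1,\dots,J$. With $Z=\overline{\|z\|}$, we have $\mathbb EZ^2\le4\Gamma r^2$.

Before taking expectations, form the numerator minus the denominator of ${\rm SSR}^2_F$. Let $\Delta$ be this quantity for $F=\mathcal G$ minus the same for $F={\rm id}$. Expanding the squares gives

$$\Delta=\|h^0\|^2+2\langle\bar z,h^0\rangle+2\overline{\langle z,h\rangle}+\overline{\|h\|^2}-4\langle\bar z,\bar h\rangle-2\|\bar h\|^2.$$

In the decoupled experiment, consider the cosines between $f_s$ and $f_{s'}$ for $s\ne s'$, between $f_s$ and $b_s-y$, and between $e^0$ and $\bar z$. Since $\log T=o(n)$, (3) and a union bound give a number $\gamma=o(1)$ that bounds all their absolute values with probability $1-o(1)$.

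The members occupy distinct cubes. By Lemma A.2, with probability $1-o(1)$ the real experiment therefore has

$$\|h^0\|=r,\qquad|\langle\bar z,h^0\rangle|\le\gamma rZ,\qquad\big|\overline{\langle z,h\rangle}\big|\le\gamma rZ+2\eta r,\qquad\|\bar h\|^2\le r^2(1/J+\gamma).$$

On this event $\Delta\ge r^2-o(1)\,r(r+Z)$. Off it, $\Delta\ge-8rZ-2r^2$. By Cauchy–Schwarz, $\mathbb E\Delta\ge(1-o(1))r^2$, and the same holds for some fixed table.

For that table, the two denominators are at most $\Gamma r^2$ and $(\sqrt\Gamma+2)^2r^2\le9\Gamma r^2$. If both squared ratios were within $1/(11\Gamma)$ of one, we would have $\mathbb E\Delta\le10r^2/11$. This is a contradiction for large $n$. ∎

**An asymmetric event.** Let $n=m+k$, $1\le r\le\sqrt m$ and $s=r/\sqrt m$. Fix a codebook of vectors $w_b\in\{\pm s\}^m$, indexed by $b\in\{\pm1\}^k$. To a state $x^j=(g^j,c^j)\in\mathbb R^m\times\mathbb R^k$ attach $w^j=w_{\operatorname{sgn}(c^j)}$. For $t\in(0,1/4)$, let $\mathcal E_t$ be the event

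$$\Big|\frac{\|g^0\|^2}m-1\Big|\le t,\qquad\frac{\langle w^0,g^1\rangle}{r^2}\ge\frac{\langle g^0,g^1\rangle}m-t\frac{\|g^1\|}{\sqrt m},\qquad\frac{\langle w^1,g^0\rangle}{r^2}\le t. \tag{6}$$

**Lemma A.4.** *(a) If a $(\delta,v)$-calibrated sampler has $\mathbb P(\mathcal E_t)\ge1-q$, then $v\ge(1-2\delta-2q)(1-4t)m$.*

*(b) Suppose instead that $w^0$ is uniform on $\{\pm s\}^m$, and $y=\zeta+w^0$ for an independent $\zeta\sim\mathcal N(0,I_m)$. Let $x^1$ be any randomized function of $y$. For either choice $g^0=\zeta$ or $g^0=y$,*

$$\mathbb P(\mathcal E_t^c)\le\frac{10}t\Big(\frac{\sqrt k}r+s\Big).$$

*Proof.* (a) Under $\nu$, the event (6) and its version with $0$ and $1$ exchanged both hold with probability at least $1-2\delta-2q$. Together they imply $\langle g^0,g^1\rangle/m\le t+t\sqrt{1+t}\le3t$. Hence $\frac12\|g^0-g^1\|^2\ge(1-4t)m$.

(b) We apply Markov's inequality to each condition. For the first, $\|g^0-\zeta\|\le r$ gives

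$$\mathbb E\big|\|g^0\|^2/m-1\big|\le\sqrt{2/m}+2s+s^2\le5s.$$

For the third, each $\langle w_b,g^0\rangle$ is centered sub-Gaussian with variance proxy $2r^2$. Hence $\mathbb E\max_b|\langle w_b,g^0\rangle|/r^2\le3\sqrt k/r$.

The second condition is trivial if $g^1=0$. Otherwise, with $\omega=g^1/\|g^1\|$, it reads $\langle\omega,w^0/s^2-g^0\rangle\ge-t\sqrt m$. Given $y$ and $x^1$, the coordinates of $w^0$ are independent, with means $s\tanh(sy_i)$ and variances at most $s^2$. Write

$$\frac{w^0}{s^2}-g^0=\frac{w^0-\mathbb E[w^0\mid y]}{s^2}+\Big(\frac{\tanh(sy)}s-y\Big)+(y-g^0).$$

The inner product of the first term with $\omega$ has mean absolute value at most $1/s$. Since $|\tanh z-z|\le z^2$ and $\mathbb Ey_i^4\le10$, the second term has mean norm at most $4s\sqrt m$. The third has norm at most $s\sqrt m$. After division by $\sqrt m$, the total is at most $1/r+5s$. Summing over the three conditions proves the claim. ∎

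**Proof of Theorem 3.8(a).** Put $t=\varepsilon/11$, $k=\lceil\log_2((Q+1)/t)\rceil$, $r=20\sqrt k/t^2$ and $m=n-k$. For large $C$ we have $s\le t^2/20$ and $m\ge(1-t)n$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, zero on $[-\frac12,\frac12]$ and one outside $[-1,1]$, with $|\chi_0'|\le3$. Set $\chi(c)=\prod_i\chi_0(kc_i/t)$, so that $\mathbb P(\chi(c^0)\ne1)\le t$. The family consists of the maps

$$\mathcal G(g,c)=g+\chi(c)\,w_{\operatorname{sgn}(c)},$$

one for each codebook. They are smooth, with Lipschitz constant at most $1+3k^{3/2}r/t\le C\log^2Q$. Zero filling has mean squared error at most $r^2+k\le C\log Q$. A query, even with derivatives, reveals at most one codeword.

Draw the codewords independently and uniformly. Run the sampler on $y=g^0+w^0$, where $w^0$ is a further independent uniform vector. By Lemma A.4(b), applied conditionally on the codebook, (6) fails with probability at most $t$.

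In this run $c^0$ is independent of the sampler's view. So some query or $x^1$ has the sign pattern of $c^0$ with probability at most $(Q+1)2^{-k}\le t$. Overwriting the codeword at $\operatorname{sgn}(c^0)$ by $w^0$ gives the real experiment. The two runs agree unless that pattern is hit or $\chi(c^0)\ne1$.

Thus $\mathbb P(\mathcal E_t)\ge1-3t$ in the real experiment, and hence for some fixed codebook. Lemma A.4(a) gives $v\ge(1-2\delta-11t)n$. ∎

**Proof of Theorem 3.8(b).** Fix an integer $A\ge6/\alpha$. Put $m=k^A$, $r=k$ and $\Lambda=2k^2$, and let $k\to\infty$.

We use the following theorem of Håstad et al. (1999). If one-way functions exist, there is a polynomial-time map $\{\pm1\}^k\to\{\pm1\}^{k^A}$ whose output on a uniform input cannot be distinguished from uniform, with non-negligible advantage, by any probabilistic polynomial-time algorithm.

Let $w_b$ be $s$ times the output of this map on $b$, and define

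$$p=2^{-k}\sum_b\mathcal N\big((w_b,\Lambda b),I_n\big),\qquad\mathcal G(g,c)=g.$$

Then $\operatorname{tr}\operatorname{Cov}(p)=n+O(k^5)$. Zero filling has mean squared error $k(\Lambda^2+1)\le n^\alpha$ for large $k$.

*Denoising is easy.* Let $(u_1,u_2)=x+\tau\xi$ and $\varsigma^2=1+\tau^2$. Given the component $b$, the denoising posterior is an explicit Gaussian. It therefore suffices to sample $b$, whose posterior is proportional to

$$\exp(\Lambda\langle u_2,b\rangle/\varsigma^2)\,\exp(\langle u_1,w_b\rangle/\varsigma^2).$$

If $\varsigma\le2r\sqrt k$, then $\Lambda/\varsigma\ge\sqrt k$. Returning $\operatorname{sgn}(u_2)$ has average total variation error at most $ke^{-k/2}$.

If $\varsigma>2r\sqrt k$, write $u_1=w_{b^*}+\varsigma\xi_1$, where $b^*$ is the true component. With probability at least $1-2^{k+1}e^{-2k}$, every $b$ has $|\langle\xi_1,w_b\rangle|\le2r\sqrt k$, and hence $|\langle u_1,w_b\rangle|/\varsigma^2\le2$. Propose $b$ from the product measure given by the first factor. Accept it with probability $\min\{1,\exp(\langle u_1,w_b\rangle/\varsigma^2-2)\}$. On the stated event this is exact rejection sampling with acceptance probability at least $e^{-4}$. So $k$ attempts give $\epsilon_{\rm den}\le e^{-\Omega(k)}$.

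*Calibration is hard.* Fix $t\in(0,1/8)$ and a polynomial-time sampler. Consider the following test. On input $w^0\in\{\pm s\}^m$, it draws $\zeta$, runs the sampler on $y=g^0=\zeta+w^0$, computes $w^1$ from the output, and checks (6).

The sampler reads polynomially many bits of $y$, and these can be generated with negligible error in total variation. Evaluating the normalized conditions to fixed precision, the test accepts whenever $\mathcal E_t$ holds and rejects whenever $\mathcal E_{2t}$ fails.

Since $\sqrt k/r\to0$ and $s\to0$, Lemma A.4(b) shows that the test accepts a uniform input with probability $1-o(1)$. It therefore accepts $w_b$, for uniform $b$, with probability $1-o(1)$. The latter run is the real inverse problem, except when $\operatorname{sgn}(c^0)\ne b$, which has probability at most $ke^{-\Lambda^2/2}$.

Thus $\mathbb P(\mathcal E_{2t})=1-o(1)$. Apply Lemma A.4(a), and then let $t\to0$. ∎

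**Proof of Theorem 3.9.** (a) Run the sampler of the scheme, drawing a fresh uniform label for each trial. The $N+1$ labels, including that of the truth, collide with probability at most $(N+1)^2/D$. Without a collision, the run can be coupled exactly with one that uses independent draws from $W$. Apply Lemma A.1.

(b) We may assume $D\ge Q+1$, since otherwise $\mu=0$ suffices. Keep only the first member. Make the sampler query exactly $Q+1$ distinct states, including that member.

Draw $(a^0,y^0)\sim pW$, the label $c^0$ and $\mathcal G$ independently, and run the sampler on $y^0$. Let $P$ be the law of $(a^0,y^0,a^1,y^1)$, where $y^1=\mathcal G(a^1,c^1)$. Overwriting $\mathcal G(a^0,c^0)$ by $y^0$ gives the real experiment, and it changes the run with probability at most $(Q+1)/D$. So $P$ is within $\delta'=\delta+(Q+1)/D$ of a symmetric law $\nu$ with $\mathbb E_\nu\|a^0-a^1\|^2\le2v$.

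The run depends on $a^0$ only through $y^0$. Hence, for some kernel $K$,

$$P(a^0,y^0,a^1,y^1)=p(a^0)\,W(y^0\mid a^0)\,K(a^1,y^1\mid y^0). \tag{7}$$

Let $\lambda(a,u)$ be the probability that $(a^0,y^0)=u$ and that a uniformly chosen one of the $Q+1$ queries has first component $a$. Each answer is a fresh draw from $W$, and the output is one of the queries. Summing over the queries gives

$$P(a^0,y^0,a^1,y^1)\le(Q+1)\,\lambda\big(a^1,(a^0,y^0)\big)\,W(y^1\mid a^1). \tag{8}$$

Let $P^\top$ be $P$ with the two pairs exchanged, and set $\mu=\min(P,P^\top,\nu)$. Regard the second pair as $u$. Then $\mu\le P$ and (7) give the first inequality of (2). Likewise $\mu\le P^\top$ and (8) give the second, with $M=Q+1$.

Since $\nu$ is symmetric, both $P$ and $P^\top$ are within $\delta'$ of it, so the defect is at most $2\delta'$. Taking $\psi(a^1,y^1)=a^1$ and using $\mu\le\nu$ bounds the width by $2v$. ∎
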